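# The minimax error of differentially private importance weighting

Claude

*Autonomous unpublished manuscript*

**Abstract** A data owner can publish weights that make a public dataset stand in for a private one. This paper determines how accurate such weights can be when the owner does not know the queries and nothing is assumed about the public distribution. The density ratio may range over the unit ball of any kernel, the Lipschitz functions on any metric space, or any Hölder class. When the public dataset is at least as large as the private one, we find the minimax error up to logarithmic factors. It is a sum of three terms, due to sampling, privacy, and the limited number of public records. The last two are governed by one shattering dimension. The third term binds even without privacy, so for datasets of comparable size and a fixed budget, private weights converge essentially as fast as any weights can.

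**Keywords** Differential privacy · Importance weighting · Public data · Minimax rates

## 1 Introduction

Consider a cancer registry that holds $n$ confidential records. Another $m$ records, from volunteers, are already public, but volunteers are not typical patients. The registry would like to attach one number to each public record, so that a researcher who later averages any quantity with these weights gets nearly the right answer for the patient population. How close can that answer be?

Elkan (2010) proposed this form of publication, and Ji and Elkan (2013) gave a differentially private mechanism for it based on logistic regression. They showed that the variance of each answer decreases at the usual rate, and argued that privacy need not slow convergence. Their bound does not control the bias. It leaves open which differences between populations can be corrected, how much public data is needed, and whether other weights would do better.

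This paper answers these questions for broad families of models. Let $V(t)$ be the largest number of points at which the density ratio can vary freely by $\pm t$. For $m\ge n$ and privacy budget $\epsilon$, the best possible error per query is, up to logarithmic factors,

$$
\rho=\frac1{\sqrt n}+\sup_{0<t\le1/2}\min\Big\{t,\frac{\sqrt{V(t)}}{\epsilon n}\Big\}+\sup_{0<t\le1/2}t\,\min\Big\{1,\frac{V(t)}m\Big\}. \tag{1}
$$

For ratios of smoothness $s$ in $d$ dimensions, this is

$$n^{-1/2}+(\epsilon n)^{-2s/(2s+d)}+m^{-s/d}.$$

Thus if $s\ge d/2$ and $\epsilon$ is fixed, one private release answers each bounded query essentially as well as the confidential data would. This is so although the ratio itself cannot be estimated faster than $n^{-s/(2s+d)}$.

## 2 Framework and related research

The private dataset $D$ consists of $n$ independent draws from a distribution $P$. The public dataset $E$ consists of $m\ge2$ independent draws from $Q$, independent of $D$. Both distributions are unknown. We write $P[f]$ for $\int f\,dP$, and $c,C$ for positive constants that may change from line to line.

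A *weighting mechanism* maps $(D,E)$, possibly at random, to a real weight $w(y)$ for each record $y$ in $E$. A *query* is a measurable function $b$ with values in $[-1,1]$, and its answer is

$$\hat b=\frac1m\sum_{y\in E}w(y)b(y).$$

The mechanism is *$(\epsilon,\delta)$-differentially private* if

$$\Pr(w\in S\mid D,E)\le e^\epsilon\Pr(w\in S\mid D',E)+\delta$$

for every $E$, every event $S$, and all $D,D'$ that differ by replacing one record. Throughout, $0<\epsilon<1$ and $0<\delta\le1/(50n)$.

Fix a class $\mathcal R$ of measurable functions and a constant $B\ge2$. The pair $(P,Q)$ is *admissible* if $P$ has a density $r\in\mathcal R$ with respect to $Q$, and $r\le B$ holds $Q$-almost surely. The *risk* of a mechanism is

$$\sup_{(P,Q)\text{ admissible}}\ \sup_b\ \big(\mathbb E(\hat b-P[b])^2\big)^{1/2}.$$

The query is arbitrary, but it does not depend on the data or on the release. Some such restriction is necessary. If $Q$ has no atoms, no weights can be accurate both for the constant query and for the indicator of $E$.

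The *shattering dimension* $V(t)$ is the largest $k$, possibly infinite, for which there are $k$ points on which every vector in $[1-t,1+t]^k$ is realized by a member of $\mathcal R$.

Most research on private release fixes the queries in advance. Bassily et al. (2020) use public data from the same distribution to answer classes of finite VC dimension. Liu et al. (2021) reweight shifted public data to fit a given workload. Balog et al. (2018) publish weights that are accurate for queries in a kernel space, and Ding et al. (2026) find minimax rates for smooth queries. Here the assumption is placed on the ratio, and the queries are unrestricted.

Other work measures error one query at a time, as we do. Wang et al. (2014) study query-independent release on finite domains. Abowd et al. (2021) show that requiring nonnegative weights has a cost, and Nikolov and Tang (2024) show that Gaussian noise is nearly optimal among unbiased mechanisms. None of these involves a public sample. One can also serve all queries by learning $P$ privately, which is possible for every learnable class (Afzali et al. 2026). That route pays the slower rate of density estimation. It also does not apply directly here, because $Q$ is arbitrary and so $P$ need not be learnable.

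Without privacy, the closest upper bounds come from semiparametric statistics. Undersmoothing and higher-order corrections give root-$n$ estimates under weak smoothness (Newey and Robins 2018; Liu et al. 2017). Those analyses assume a well-conditioned design, such as a density bounded above and below. The closest lower bound is that of Zeng et al. (2024), for treatment effects with a discrete covariate. We know of no earlier result, private or not, that determines the risk of weighting for arbitrary $Q$ and arbitrary bounded queries.

## 3 Importance weighting mechanism

Let $\varphi$ be a measurable feature map into a separable Hilbert space $\mathcal H$. Suppose that $r(x)$ is close to $\langle\theta,\varphi(x)\rangle$ for some $\|\theta\|\le1$. The features may be unbounded. Their *effective dimension* is

$$N(\lambda)=\sup_\Sigma\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big),$$

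where $\Sigma$ ranges over averages of $\varphi(x)\varphi(x)^T$ on finite lists of points. We assume that it is finite at the scales used.

When the model is exact, every suitably integrable function $h$ gives a linear equation for $\theta$:

$$Q[h\varphi\varphi^T]\,\theta=P[h\varphi].$$

With $h=1$ and a ridge penalty, this is least-squares importance fitting (Kanamori et al. 2009). Only the right side involves private data, and it can be protected with Gaussian noise (Hall et al. 2013). Two obstacles remain.

The first is that an arbitrary $Q$ may have points of very high leverage. These inflate the sensitivity and prevent estimation of the matrix on the left. Deleting them can give other points high leverage. We instead lower the penalty gradually, and halve $h$ wherever leverage becomes too large. This draws on Lewis weights (Cohen and Peng 2015), outlier removal (Dunagan and Vempala 2004), and chains of ridge penalties (Kapralov et al. 2014).

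The second obstacle is that the public data may determine the matrix only to within a constant factor. We therefore use the estimate as a preconditioner, and iterate with fresh public records. This is a sequential relative of the corrections of Liu et al. (2017).

---

**Algorithm 1** Damped importance weighting

**Require:** Datasets $D$ and $E$, privacy parameters $\epsilon,\delta$, feature map $\varphi$, and $\alpha\in[1/m,1]$.

**Ensure:** A weight $w(y)$ for each $y$ in $E$.

Set
$$L=\lceil3\log_2m\rceil,\quad p=\Big\lfloor\frac m{4L+4}\Big\rfloor,\quad H=\frac p{200L},\quad K=3L\big(1+N(\alpha^2)\big).$$
If $p=0$, output zero weights. Otherwise set aside $2L+2$ disjoint batches of $p$ public records. Let $F$ be the remaining records, so that $|F|\ge m/2$. Each occurrence of $\hat Q$ below is the average over a batch not used before.

1. *Rescale.* Let $G=I+\hat Q[\varphi\varphi^T]$. Put $\psi(x)=G^{-1/2}\varphi(x)$ if this vector has squared norm at most $p$. Otherwise call $x$ *discarded* and put $\psi(x)=0$.

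2. *Damp.* Let $h_0=1$. For $j=0,\dots,L$ compute
$$\hat M_j=\alpha^22^{L-j}I+\hat Q[h_j\psi\psi^T],\qquad \hat\ell_j=\psi^T\hat M_j^{-1}\psi.$$
For $j<L$, let $h_{j+1}=h_j/2$ at points where $h_j^2\hat\ell_j>K$ or $h_j\hat\ell_j>H$, and let $h_{j+1}=h_j$ elsewhere. Write $h=h_L$ and $\hat M=\hat M_L$.

3. *Measure.* Let $z(x)$ be $\hat M^{-1/2}h(x)\psi(x)$, shortened if necessary to norm $2\sqrt K$. Let $g$ be a standard Gaussian vector in the span of $\{\psi(y):y\in E\}$. Compute
$$\tilde\mu=\hat M^{1/2}\Big(\frac1n\sum_{x\in D}z(x)+\sigma g\Big),\qquad\sigma=\frac{8\sqrt{K\ln(2/\delta)}}{\epsilon n}.$$

4. *Solve.* Let $\theta_0=0$. For $j=0,\dots,L-1$ compute
$$\tilde M_j=\alpha^2I+\hat Q[h\psi\psi^T],\qquad\theta_{j+1}=\theta_j+\hat M^{-1}(\tilde\mu-\tilde M_j\theta_j).$$

5. *Publish.* Let $w(y)=(m/|F|)\langle\theta_L,\psi(y)\rangle$ if $y\in F$ and $h(y)\ge\alpha$, and let $w(y)=0$ otherwise. If $\frac1m\sum_yw(y)^2>m$, replace all weights by zero.

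---

Given $K$, the algorithm needs only polynomially many kernel evaluations and matrix operations. The private data enter only in Step 3. The following theorem, proved in Appendix A, makes no assumption about either dataset.

**Theorem 1** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

## 4 Analysis

The next theorem bounds bias and variance together. It holds for every $Q$ and allows the model to be misspecified.

**Theorem 2** *Let $r=dP/dQ$. Suppose that $r\le B$ and $|r-\langle\theta,\varphi\rangle|\le a$ hold $Q$-almost surely, where $\|\theta\|\le1$ and $a\le1$. Let*
$$\Lambda=\frac1\alpha\sup_{\alpha\le t\le1}t\big(1+N(t^2)\big).$$
*Suppose that $p\ge600L^3\Lambda$, which is true if $m\ge C\Lambda\log^4m$. Then for every query $b$,*
$$\big(\mathbb E(\hat b-P[b])^2\big)^{1/2}\le C\Big(a+B\alpha+\sqrt{\frac Bn}+B\sqrt{\frac Lm}+\frac{\sqrt{(1+N(\alpha^2))L\ln(2/\delta)}}{\epsilon n}\Big),$$
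*where $C$ is an absolute constant.*

*Proof* See Appendix B. □

Neither the size of the features nor the conditioning of $Q$ appears in the bound. There is also no term of order $\sqrt{N(\alpha^2)/n}$, which an estimate of $r$ would incur. The weights may be a poor estimate of the ratio. The proof shows that their error is nevertheless small in each fixed direction, and that Step 4 contracts this weaker measure of error.

The quantity $\Lambda$ has a simple meaning. A region of mass $\alpha/t$ can tolerate an error of $t$ in the ratio. Reaching that accuracy takes about $N(t^2)$ public records inside the region, hence $tN(t^2)/\alpha$ records overall.

## 5 Limits of importance weighting

The lower bounds hold for every class of ratios.

**Theorem 3** *Let $0<t\le1/2$ and $V(t)\ge2$. The following hold with an absolute constant $c$.*

*(i) Every weighting mechanism, private or not, has risk at least $c\min\{t,n^{-1/2}\}$, and at least*
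$$\frac{c\,t}{\log^2((n+m)/t)}\min\Big\{1,\frac{V(t)}{n+m}\Big\}.$$

*(ii) Every $(\epsilon,\delta)$-private weighting mechanism has risk at least $c\min\{t,\sqrt{V(t)}/(\epsilon n)\}$.*

*(iii) If in addition its weights are nonnegative with average one, its risk is at least $c\,t\min\{1,V(t)/(\epsilon n)\}$.*

*Proof* See Appendix C. □

The second bound in (i) is a price of the weighting format, since direct access to $D$ always gives error at most $n^{-1/2}$. When a rare point appears in $E$, it usually appears nowhere else in either dataset, so its weight cannot reflect its ratio. A mechanism might compensate by using large weights when coincidences do occur. The proof shows that this cannot work for all $Q$ at once. It uses polynomial approximation, in the manner of Wu and Yang (2019) and Zeng et al. (2024).

Parts (ii) and (iii) adapt known phenomena to this setting. The first is the square-root cost found by fingerprinting (Bun et al. 2014). The second is the linear cost of private sampling (Raskhodnikova et al. 2021).

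## 6 The minimax rate

The bounds meet for two families of classes.

A *kernel class* has the form $\{1+\langle\theta,\varphi_0\rangle:\|\theta\|\le1\}$ for an arbitrary feature map $\varphi_0$. Any radius can be absorbed into $\varphi_0$.

A class is *linearly approximable* with constant $A$ if its members are bounded by $A$ and the following holds for each $t\le1/2$. Some linear space of bounded measurable functions, of dimension at most $AV(t)$, is within uniform distance $At$ of every member.

The 1-Lipschitz functions from any metric space to $[0,B]$ are linearly approximable. For them, $V(t)$ is the largest size of a $2t$-separated set, and functions that are constant on the Voronoi cells of such a set approximate within $2t$. Hölder balls of smoothness $s$ on $[0,1]^d$, with sufficiently large fixed radius, are linearly approximable too. Disjoint bumps and piecewise polynomials show that both dimensions have order $t^{-d/s}$.

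**Theorem 4** *Let $\mathcal R$ be a kernel class or a linearly approximable class, with $V(1/2)\ge2$. Let $m\ge n$, and define $\rho$ by (1). The infimum $R^*$ of the risk over $(\epsilon,\delta)$-private weighting mechanisms satisfies*
$$\frac{c\,\rho}{\log^2m}\ \le\ R^*\ \le\ C\rho\,\log^6m\,\sqrt{\log(1/\delta)}.$$
*For mechanisms that need not be private, the same holds after deleting the middle term of (1) and the factor containing $\delta$. The constants depend only on $B$ and, where applicable, $A$.*

*Proof* See Appendix D. □

Three cases are shown below. Each rate is capped at a constant.

| Class of ratios | Order of $V(t)$ | Order of $\rho$ |
|---|---|---|
| Kernel of rank $k$, large radius | $k$ | $n^{-1/2}+\sqrt k/(\epsilon n)+k/m$ |
| $1+\langle\theta,x\rangle$ on the unit ball of $\ell_2$ | $t^{-2}$ | $(\epsilon n)^{-1/2}$ |
| Hölder, smoothness $s$, dimension $d$ | $t^{-d/s}$ | $n^{-1/2}+(\epsilon n)^{-2s/(2s+d)}+m^{-s/d}$ |

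The theorem confirms the claim of Ji and Elkan in a strong form. If $V(t)\ge m$, the contribution of $t$ to the middle term of (1) is at most its contribution to the last term. If $V(t)<m$, it is at most $\sqrt m/(\epsilon n)$. So privacy multiplies the minimax risk by at most $\sqrt{m/n}/\epsilon$, up to logarithms. For datasets of comparable size and fixed $\epsilon$, it does not change the rate for any of these classes.

A much larger public dataset helps only if the weights need not form a probability distribution. For a Hölder class with $s<d/2$, Theorem 3(iii) keeps the risk of such weights above $c(\epsilon n)^{-s/d}$ for every $m$. For fixed $\epsilon$ and $m=n^2$, the signed weights of Algorithm 1 do polynomially better.

Theorem 2 also covers the logistic model. If $\|\beta\|$ and $\|x\|$ are bounded by constants, a ratio proportional to $e^{\beta^Tx}$ has bounded norm in the space of the kernel $e^{x^Tx'}$, and $N(t^2)=O(t^{-2})$. The total error is then $m^{-1/2}+(\epsilon n)^{-1/2}$ up to logarithms, whatever the dimension.

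## 7 Discussion

Importance weights can answer queries much more accurately than they estimate the density ratio. To obtain this benefit, a mechanism should regularize lightly and tolerate noisy individual weights. Unusual records can be handled by damping chosen from the public data alone.

Several questions remain. The upper bound uses approximate privacy, and we do not know whether pure privacy allows the same rate for every kernel. Theorems 2 and 3 remain valid when $m$ is much smaller than $n$, but they need not match, because the private data may then help to describe $Q$. The matching upper bound is proved only for the two families of Sect. 6. Finally, the logarithmic factors have not been optimized, and the mechanism has not been tested experimentally.

## Appendix A: Proof of differential privacy

Fix $E$, and let $\mathcal S$ be the span of $\{\psi(y):y\in E\}$. The operators $\hat M$ and $\tilde M_j$ are self-adjoint and leave $\mathcal S$ invariant. Hence the weights are a function of $E$ and of the projection onto $\mathcal S$ of
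$$\frac1n\sum_{x\in D}z(x)+\sigma g.$$
Replacing one record moves the projected average by at most $\Delta=4\sqrt K/n$. Gaussian noise with $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-privacy (Dwork and Roth 2014, Theorem A.1). The value in Step 3 satisfies this inequality. End of proof of Theorem 1. □

## Appendix B: Error of estimates

Write $e_\lambda(\Sigma)=\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$.

**Lemma 1** *(a) For $u>0$, $N(\lambda/u)\le\max\{1,u\}N(\lambda)$.*

*(b) If $\mu$ is a measure of total mass $u>0$, then $e_\lambda(\mu[\psi\psi^T])\le N(\lambda/u)$.*

*(c) The effective dimension of a concatenation of feature maps is at most the sum of their effective dimensions.*

*Proof* For (a), apply $ux/(ux+\lambda)\le\max\{1,u\}\,x/(x+\lambda)$ to each eigenvalue.

For (b), we may rescale so that $u=1$. Discarding points and applying the contraction $G^{-1/2}$ do not increase any eigenvalue. So the claim holds for averages over finite lists. Since $\psi$ is bounded, empirical averages converge to $\mu[\psi\psi^T]$ in Hilbert–Schmidt norm. Fatou's lemma, applied to the eigenvalues, finishes the argument.

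For (c), $e_\lambda$ can be computed from the normalized Gram matrix, and concatenation adds Gram matrices. If $\Gamma=\sum_j\Gamma_j$, then
$$e_\lambda(\Gamma)=\sum_j\operatorname{tr}\big(\Gamma_j(\Gamma+\lambda I)^{-1}\big)\le\sum_je_\lambda(\Gamma_j).\qquad□$$

**Lemma 2** *Let $z_1,\dots,z_p$ be i.i.d. in $\mathcal H$, with $\|z_i\|^2\le U$ and $S=\mathbb E z_iz_i^T\preceq I$. If $p\ge35U$, then*
$$\Pr\Big(\Big\|\frac1p\sum_iz_iz_i^T-S\Big\|>\frac14\Big)\le8(U+1)e^{-p/(35U)}.$$

*Proof* We use the following form of the matrix Bernstein inequality (Tropp 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le u$ and $\sum_i\mathbb EX_i^2\preceq W$. Put $v=\|W\|$. Then for $x\ge\sqrt v+u/3$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}W}v\exp\Big(-\frac{x^2/2}{v+ux/3}\Big).$$
Take $X_i=(z_iz_i^T-S)/p$, $u=U/p$ and $x=1/4$. Let $W$ be $(U/p)S$ with its top eigenvalue raised to $v=U/p$. Then $\operatorname{tr}W/v\le U+1$. The infinite-dimensional case follows by projecting onto an increasing sequence of finite-dimensional subspaces. □

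For the rest of this appendix, assume the hypotheses of Theorem 2. They imply $H\ge3L^2\Lambda\ge1$. The next lemma uses the exchangeability argument of Cohen et al. (2015).

**Lemma 3** *With probability at least $1-m^{-3}$, the discarded points have $Q$-mass at most $\alpha$.*

*Proof* Choose $L$ disjoint groups of $p_0=\lfloor p/L\rfloor$ records from the first batch. For each group $Y$, every discarded point lies in the set
$$X_Y=\Big\{x:\varphi(x)^T\Big(pI+\sum_{y\in Y}\varphi(y)\varphi(y)^T\Big)^{-1}\varphi(x)>1\Big\}.$$
Draw $x$ from $Q$ and add it to the sum. If $x\in X_Y$, the Sherman–Morrison formula shows that the resulting quadratic form exceeds $1/2$. The corresponding forms for all $p_0+1$ points sum to at most $N(p/(p_0+1))\le N(1)$. By exchangeability,
$$\mathbb E\,Q(X_Y)\le\frac{2N(1)}{p_0+1}\le\frac{2L\alpha\Lambda}p\le\frac\alpha2.$$
Each group therefore has $Q(X_Y)\le\alpha$ with probability at least $1/2$. The groups are independent, so all of them fail with probability at most $2^{-L}\le m^{-3}$. □

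Define the population counterparts of Step 2 by
$$M_j=\alpha^22^{L-j}I+Q[h_j\psi\psi^T],\qquad\ell_j=\psi^TM_j^{-1}\psi.$$
Write $M=M_L$ and $\ell=\ell_L$.

**Lemma 4** *With probability at least $1-Cm^{-3}$, the following all hold:*
$$\tfrac34M\preceq\hat M\preceq\tfrac54M,\qquad h\ell\le3H,\qquad h^2\ell\le3K,\qquad Q\big[\min\{1/h,1/\alpha\}\big]\le2.$$

*Proof* We show by induction that $h_j\ell_j\le3H$ and $h_j^2\ell_j\le3K$ at every point. This is true for $j=0$, because $\alpha^22^L\ge m\ge\|\psi\|^2$ and hence $\ell_0\le1$.

Suppose that it is true for $j$. Condition on the earlier batches, and apply Lemma 2 to $\sqrt{h_j}M_j^{-1/2}\psi$ with $U=3H$. This gives
$$\tfrac34M_j\preceq\hat M_j\preceq\tfrac54M_j, \tag{2}$$
except with probability $32m\,e^{-1.9L}$. These probabilities sum over $j=0,\dots,L$ to at most $Cm^{-3}$.

Since $M_{j+1}\succeq M_j/2$, we have $\ell_{j+1}\le2\ell_j$. Where $h_j$ is halved, neither $h_j\ell_j$ nor $h_j^2\ell_j$ increases. Elsewhere, (2) gives $\ell_{j+1}\le\frac52\hat\ell_j$, so the two new quantities are at most $\frac52H$ and $\frac52K$. This completes the induction.

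It remains to bound $Q[\min\{1/h_j,1/\alpha\}]$, which starts at 1. In round $j$ it increases by at most the integral of $1/h_j$ over the halved points with $h_j>\alpha$. There are two kinds of halved points.

Where $h_j^2\hat\ell_j>K$, we have $1/h_j\le4h_j\ell_j/(3K)$. Lemma 1(b) gives $Q[h_j\ell_j]\le N(\alpha^2)$. So these points contribute at most $4/(9L)$.

For the other kind, fix an integer $i\ge0$ with $t=\alpha2^i<1$. Let
$$X=\{h_j=2^{-i},\ h_j\hat\ell_j>H\},$$
and let $u=2^iQ(X)$ be its contribution, which we may assume is positive. The operator $\Sigma=Q[1_Xh_j\psi\psi^T]$ comes from a measure of mass $4^{-i}u$, and $M_j\succeq\Sigma+\alpha^2I$. By (2) and Lemma 1,
$$\tfrac34H\,2^{-i}u\le Q[1_Xh_j\ell_j]\le e_{\alpha^2}(\Sigma)\le N(t^2/u)\le\max\{1,u\}N(t^2).$$
Since $2^iN(t^2)\le\Lambda$, it follows that $\min\{1,u\}\le4\Lambda/(3H)\le4/(9L^2)$. Hence $u\le4/(9L^2)$.

There are at most $L$ values of $i$. The total increase over $L$ rounds is therefore at most $8/9$. □

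Now condition on the batches used in Steps 1 and 2, and suppose that the conclusions of Lemmas 3 and 4 hold. Then $h^2\hat\ell_L\le4K$, so Step 3 shortens no vector.

By Appendix A, the weights depend only on the component of the noise in $\mathcal S$. We may therefore analyze the algorithm with $g$ replaced by a standard Gaussian vector on the first $k$ coordinates of a fixed orthonormal basis, independent of all data. As $k$ grows, the weights before the final check in Step 5 converge in law, jointly with the data, to those of the algorithm. The second-moment bounds below do not depend on $k$, so they pass to the limit by Fatou's lemma.

For a random vector $\xi$, define the norm
$$\|\xi\|_w=\sup_{\|v\|\le1}\big(\mathbb E\langle v,\xi\rangle^2\big)^{1/2}.$$
It satisfies $\|T\xi\|_w\le\|T\|\,\|\xi\|_w$ for every fixed operator $T$.

Let $f=\langle\theta,\varphi\rangle$ and $\theta_*=G^{1/2}\theta$. Then $\langle\theta_*,\psi\rangle=f$ at every point that is not discarded. Almost surely $|f|\le2B$, so $\|\theta_*\|^2\le1+4B^2\le5B^2$.

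**Lemma 5** *Let $\xi_j=M^{1/2}(\theta_j-\theta_*)$. Then*
$$\|\xi_L\|_w\le C\big(a+B\alpha+\sqrt{B/n}+B/\sqrt p+\sigma\big).$$

*Proof* Put $T=M^{1/2}\hat M^{-1}M^{1/2}$, whose spectrum lies in $[4/5,4/3]$. Step 4 can be written as
$$\xi_{j+1}=(I-T)\xi_j+T\zeta-T\eta_j,$$
where
$$\zeta=M^{-1/2}(\tilde\mu-M\theta_*),\qquad\eta_j=M^{-1/2}(\tilde M_j-M)\theta_j.$$
For a unit vector $v$, let $\bar v(x)=\langle v,M^{-1/2}\psi(x)\rangle$. Then $Q[h\bar v^2]\le1$.

Let $P_n$ be the empirical distribution of $D$. We have
$$\tilde\mu-M\theta_*=(P_n-P)[h\psi]+Q[h(r-f)\psi]-\alpha^2\theta_*+\sigma\hat M^{1/2}g.$$
To bound the four terms, use in turn $P[h^2\bar v^2]\le B$, $Q[h|\bar v|]\le1$, $M\succeq\alpha^2I$, and $\hat M\preceq\frac54M$. The result is
$$\|\zeta\|_w\le\sqrt{B/n}+a+3B\alpha+2\sigma.$$

Next, $\|M^{-1/2}\psi(x)\|^2=\ell(x)$. So for $Q$-almost every fixed $x$,
$$\mathbb E\langle\theta_j,\psi(x)\rangle^2\le8B^2+2\ell(x)\|\xi_j\|_w^2. \tag{3}$$
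The batch that defines $\tilde M_j$ is independent of $\theta_j$. Given $\theta_j$, the variable $\langle v,\eta_j\rangle$ is a centered average of $p$ independent copies of $h\bar v\langle\theta_j,\psi\rangle$. Using (3), $h\le1$ and $h\ell\le3H$, we get
$$\mathbb E\langle v,\eta_j\rangle^2\le\frac1pQ\Big[h^2\bar v^2\big(8B^2+2\ell\|\xi_j\|_w^2\big)\Big]\le\frac{8B^2+6H\|\xi_j\|_w^2}p.$$
Since $6H/p\le1/64$, this gives $\|\eta_j\|_w\le3B/\sqrt p+\|\xi_j\|_w/8$. Also $\|I-T\|\le1/3$ and $\|T\|\le4/3$, so
$$\|\xi_{j+1}\|_w\le\tfrac12\|\xi_j\|_w+\tfrac43\big(\|\zeta\|_w+3B/\sqrt p\big).$$
Finally, $\|\xi_0\|_w^2\le\alpha^2\|\theta_*\|^2+4B^2\le9B^2$ and $2^{-L}\le m^{-3}$. Iterating the recursion proves the lemma. □

*Proof of Theorem 2* Keep the conditioning above, and at first omit the final check in Step 5. Let $\chi$ be the indicator of $\{h\ge\alpha\}$. Lemma 4 gives
$$Q[1-\chi]\le2\alpha,\qquad Q[\chi/h]\le2,\qquad Q[\chi\ell]\le6H\le m.$$

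Given $\theta_L$, the answer is an average of $|F|$ independent terms with mean
$$Q\big[b\chi\langle\theta_*,\psi\rangle\big]+\big\langle\xi_L,M^{-1/2}Q[b\chi\psi]\big\rangle.$$
The first term is within $a+3B\alpha$ of $P[b]$, because the points that are discarded or have $\chi=0$ have mass at most $3\alpha$. For the second term, every unit vector $v$ satisfies
$$|Q[b\chi\bar v]|\le Q[\chi/h]^{1/2}\,Q[h\bar v^2]^{1/2}\le\sqrt2.$$
So its second moment is at most $2\|\xi_L\|_w^2$.

By (3) and $|F|\ge m/2$, the expected conditional variance of the answer is at most
$$\frac1{|F|}\,\mathbb E\,Q\big[\chi\langle\theta_L,\psi\rangle^2\big]\le\frac{16B^2}m+4\|\xi_L\|_w^2. \tag{4}$$

The left side of (4) equals $\mathbb E\sum_yw(y)^2/m^2$. By Markov's inequality, (4) also bounds the probability that the final check sets the weights to zero. In that event the error is at most 1.

Finally, remove the conditioning. The check ensures that $|\hat b|\le\sqrt m$ always. Failure of Lemma 3 or Lemma 4 therefore adds at most $Cm^{-2}$ to the mean squared error. Lemma 5 now gives the stated bound. End of proof of Theorem 2. □

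## Appendix C: Proofs of the lower bounds

Let $R$ be the risk of the mechanism. We may assume that $R\le1$. If $V(t)$ is infinite, replace it by an arbitrarily large integer.

Two of the proofs use the following family. Take shattered points $x_0,\dots,x_k$, signs $\tau_i$, and masses $q_i\ge0$ with $\sum_iq_i\le1/4$. Let
$$Q(x_i)=q_i,\qquad P(x_i)=(1+t\tau_i)q_i\qquad(1\le i\le k), \tag{5}$$
and put the remaining mass on $x_0$. Then $Q(x_0)\ge3/4$ and $P(x_0)\ge5/8$. The ratio at $x_0$ lies in $[1-t,1+t]$, so the pair is admissible.

Let $W_i$ be the answer to the indicator query of $x_i$. Answers are linear in the query. Taking $b(x_i)$ to be the sign of the bias of $W_i$, and $b=0$ elsewhere, shows that
$$\sum_{i=1}^k|\mathbb EW_i-P(x_i)|\le R. \tag{6}$$

**Lemma 6** *The second bound in Theorem 3(i) holds.*

*Proof* Let $k=\min\{V(t)-1,n+m\}$ and $q_*=1/(4(n+m))$. Use (5) with all $q_i\in[0,q_*]$. Fix $i$ and all parameters except $q=q_i$ and $\tau=\tau_i$. Then $g_\tau(q)=\mathbb EW_i$ is a polynomial in $q$. Indeed, it is a sum over pairs $(D,E)$ of the probability of the pair times the conditional mean of $W_i$.

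Pairs in which $E$ does not contain $x_i$ contribute nothing. Pairs with two or more occurrences of $x_i$ contribute $O(q^2)$. In the remaining pairs, $x_i$ occurs once in $E$ and never in $D$, and the coefficient of $q$ does not depend on $\tau$. Hence $g_+'(0)=g_-'(0)$, and the polynomial
$$\Phi(q)=\big(g_+(q)-(1+t)q\big)-\big(g_-(q)-(1-t)q\big)$$
satisfies $\Phi'(0)=-2t$.

Now let $q$ be complex with $|q|\le q_*$. The modulus of the expression for the probability of a pair is at most its value at $q_*$ times
$$\Big(1+\frac{2q_*}{3/4}\Big)^m\Big(1+\frac{3q_*}{5/8}\Big)^n\le e^{5/4}<4.$$
At $q_*$ we have $\mathbb E|W_i|\le1+R\le2$. So $|g_\tau|\le8$ and $|\Phi|\le17$ on this disc. By Cauchy's estimates, the Taylor polynomial $\Phi_J$ of degree $J\ge1$ is within $17\cdot2^{-J}$ of $\Phi$ on $[0,q_*/2]$.

The Markov brothers' inequality says that every polynomial $\Psi$ of degree at most $J$ satisfies
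$$|\Psi'(0)|\le\frac{4J^2}{q_*}\max_{[0,q_*/2]}|\Psi|.$$
By the Hahn–Banach and Riesz theorems, the functional $\Psi\mapsto\Psi'(0)$ is represented by a signed measure $\nu$ on this interval, with total variation at most $4J^2/q_*$. Let $\pi$ be $|\nu|$ normalized to have mass one. It depends only on $J$ and $q_*$, and
$$\int|\Phi|\,d\pi\ge\frac{tq_*}{2J^2}-17\cdot2^{-J}\ge\frac{tq_*}{4J^2}$$
for $J=\lceil C\log((n+m)/t)\rceil$.

Draw all the $q_i$ independently from $\pi$, and all the signs independently and uniformly. The quantity $|\Phi|$ is at most the sum of the absolute biases for the two signs. So each term of (6) has mean at least $tq_*/(8J^2)$, and $R\ge ktq_*/(8J^2)$. □

The remaining proofs use a derivative formula. For $P$ on a finite set, let $\mu$ be the law of $(E,w)$. Let $\mu^x$ be this law when a uniformly chosen private record is set to $x$. If $P$ moves with velocity $\dot P$ while $Q$ stays fixed, then
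$$\dot\mu=n\sum_x\dot P(x)\mu^x. \tag{7}$$
For a private mechanism, $\mu^x$ and $\mu$ satisfy the privacy inequality in both directions. Put $\gamma=e^\epsilon-1\le2\epsilon$. In terms of densities with respect to a common dominating measure,
$$|\mu^x-\mu|\le\gamma\mu+\beta_x,\qquad\text{where }\beta_x\ge0\text{ and }\int\beta_x\le2\delta. \tag{8}$$

**Lemma 7** *The first bound in Theorem 3(i) holds, and so does Theorem 3(ii).*

*Proof* Suppose that $P$ and $P'$ are admissible with the same $Q$, and have output laws $\mu$ and $\mu'$. The query $b=\operatorname{sign}(P-P')$ gives
$$2R\ge\|P-P'\|_1\big(1-\mathrm{TV}(\mu,\mu')\big). \tag{9}$$
Let $Q$ be uniform on $2k$ shattered points $x_{i,\pm}$. For $v\in[-1,1]^k$ and $a\le t$, define $P_v(x_{i,\pm})=(1\pm av_i)/(2k)$, with output law $\mu_v$.

For the first claim take $k=1$ and $a=\min\{t,1/(3\sqrt n)\}$. The Kullback–Leibler divergence between $P_1$ and $P_{-1}$ is at most $4a^2$. Pinsker's inequality gives $\mathrm{TV}(\mu_1,\mu_{-1})\le1/2$, and (9) gives $R\ge a/2$.

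For the second claim take $k=\lfloor V(t)/2\rfloor$. We use a rotation argument in the style of Maurey and Pisier (Pisier 1986). Let $\omega_i$ be independent uniform angles, let $\tau_i$ be independent uniform signs, and put
$$v_i(u)=\sin(\omega_i+u\tau_i),\qquad0\le u\le\pi.$$
Then $v(\pi)=-v(0)$. For each $u$, the angles $\omega_i+u\tau_i$ modulo $2\pi$ are independent of the signs. By (7),
$$\dot\mu=\frac{na}{2k}\sum_i\tau_i\cos(\omega_i+u\tau_i)\big(\mu^{x_{i,+}}-\mu^{x_{i,-}}\big).$$

Condition on these angles. By (8), each difference splits into a part bounded pointwise by $2\gamma\mu$ and a part of $L_1$ norm at most $4\delta$. Averaged over the signs, the sum of the first parts has absolute value at most $2\gamma\sqrt k\,\mu$. Therefore
$$\mathbb E\|\dot\mu\|_1\le na\big(\gamma/\sqrt k+2\delta\big).$$
Choose $a=\min\{t,1/20,\sqrt k/(20\epsilon n)\}$. Integrating over $u$ gives
$$\mathbb E\,\mathrm{TV}(\mu_{v(0)},\mu_{-v(0)})\le\pi a\big(\epsilon n/\sqrt k+1\big)\le\pi/10.$$
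The distance $\|P_{v(0)}-P_{-v(0)}\|_1$ is at most $2a$ and has mean $4a/\pi$. Averaging (9) yields $R\ge a(2/\pi-\pi/10)\ge a/4$. □

**Lemma 8** *Theorem 3(iii) holds.*

*Proof* Use (5) with $k=V(t)-1$ and every $q_i$ equal to
$$q=\min\Big\{\frac1{4k},\frac1{100\epsilon n}\Big\}.$$
Fix the other signs, let $\tau_i=u$ vary over $[-1,1]$, and write $g(u)=\mathbb EW_i$. Since $0\le W_i\le1$, privacy implies that its means under $\mu^x$ and $\mu$ differ by at most $\gamma g+\delta$. So (7) gives $|g'|\le2ntq(\gamma g+\delta)$.

Both $nq\gamma$ and $n\delta$ are at most $1/50$. Grönwall's inequality therefore gives
$$g(1)-g(-1)\le5ntq\big(\gamma g(-1)+\delta\big)\le\frac t{10}\big(g(-1)+q\big).$$
Suppose that the absolute bias were at most $tq/2$ for both signs. Then $g(-1)\le q$ and $g(1)-g(-1)\ge tq$, which contradicts the last display. Averaging (6) over the signs gives $R\ge ktq/4$. End of proof of Theorem 3. □

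## Appendix D: Proof of the minimax rate

**Lemma 9** *For a kernel class, the effective dimension $N_0$ of $\varphi_0$ satisfies $N_0(t^2)\le4V(t)+4$.*

*Proof* We use the restricted invertibility theorem of Spielman and Srivastava (2012). It states that a nonzero matrix $Z$ with $q$ columns has at least $\lfloor\|Z\|_F^2/(4\|Z\|^2)\rfloor$ columns whose Gram matrix is at least $\|Z\|_F^2I/(4q)$.

Let $\Sigma$ be the average of $\varphi_0\varphi_0^T$ over points $x_1,\dots,x_q$, and put $e=e_{t^2}(\Sigma)$. We may assume that $e\ge4$. Let $Z$ have columns $(\Sigma+t^2I)^{-1/2}\varphi_0(x_i)/\sqrt q$. Then $\|Z\|_F^2=e$ and $\|Z\|\le1$. Because $(\Sigma+t^2I)^{-1}\preceq t^{-2}I$, the theorem gives $k=\lfloor e/4\rfloor$ points on which the Gram matrix $\Gamma$ of $\varphi_0$ satisfies $\Gamma\succeq(t^2e/4)I$.

Any $v\in[-t,t]^k$ is interpolated on these points by a parameter vector of squared norm $v^T\Gamma^{-1}v\le4k/e\le1$. Hence $V(t)\ge\lfloor e/4\rfloor$. □

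*Proof of Theorem 4* The lower bound follows from Theorem 3(i) and (ii), because $n+m\le2m$. Scales $t<1/m$ can be ignored, since they contribute less than $n^{-1/2}$ to (1).

For the upper bound, put $\alpha=C_0L^6\rho$ for a large constant $C_0$. If $\alpha>1/2$, zero weights suffice. Otherwise $\rho<\alpha\le1/2$ and $\alpha\ge1/m$. The definition of $\rho$ implies that
$$tV(t)\le\rho m\quad\text{and}\quad V(t)\le(\rho\epsilon n)^2\qquad\text{whenever }\rho<t\le1/2. \tag{10}$$
We construct a feature map whose approximation error is $a\le C\rho$, and for which
$$\sup_{\alpha\le t\le1}t\big(1+N(t^2)\big)\le CL^{3/2}\rho m,\qquad1+N(\alpha^2)\le CL(\rho\epsilon n)^2. \tag{11}$$

For a kernel class, take $\varphi=\sqrt2\,(1,\varphi_0)$. Every ratio is then represented exactly by a vector of norm at most one. Lemmas 1 and 9 give $1+N(t^2)\le8V(t)+10\le13V(t)$ for $t\le1/2$. For larger $t$, use $N(t^2)\le N(1/4)$. Now (11) follows from (10).

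For a linearly approximable class, let $t_j=2^{-j}$, and choose $J\le L$ with $\rho<t_J\le2\rho$. Given $r$, let $v_j$ be its approximation at scale $t_j$, and let $v_0=0$. The increment $v_j-v_{j-1}$ has uniform norm at most $3At_j$. It lies in a space that does not depend on $r$ and has dimension $d_j\le2AV(t_j)$.

By John's ellipsoid theorem, this space has a Euclidean norm with $|u|\le\|u\|_\infty\le\sqrt{d_j}\,|u|$. Evaluation at $x$ is therefore represented by a vector $\varphi_j(x)\in\mathbb R^{d_j}$ with $\|\varphi_j(x)\|^2\le d_j$. Let $\varphi$ be the concatenation of the maps $3A\sqrt J\,t_j\varphi_j$ for $j=1,\dots,J$. Then $v_J=\langle\theta,\varphi\rangle$ for some $\|\theta\|\le1$, so $a\le2A\rho$.

The effective dimension of each block is at most its rank, and at most its largest squared norm divided by $t^2$. Lemma 1(c) gives
$$N(t^2)\le\sum_{j=1}^Jd_j\min\Big\{1,\frac{9A^2Jt_j^2}{t^2}\Big\}.$$
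Thus $N(t^2)\le\sum_jd_j$. Since $\min\{1,x^2\}\le x$ for $x\ge0$, we also have $tN(t^2)\le3A\sqrt J\sum_jt_jd_j$. Again (11) follows from (10).

In both cases, (11) gives $\Lambda\le Cm/(C_0L^{9/2})$. So Theorem 2 applies once $C_0$ is large enough. Since $m^{-1/2}\le n^{-1/2}\le\rho$, the risk is at most
$$C\rho\big(L^6+L\sqrt{\ln(2/\delta)}\big).$$

Without privacy, delete the middle term of $\rho$ and set $\sigma=0$. Only the first inequalities of (10) and (11) are then needed, and Theorem 3(i) supplies the lower bound. End of proof of Theorem 4. □
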